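# A short proof of the robust compliance theorem via a power series

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Gournay, Allaire and Jouve characterized the worst-case displacements of a linearly elastic structure whose load is perturbed within a Hilbert ball. We prove their theorem again, under the same assumptions: a symmetric coercive stiffness operator, a nonzero compact perturbation operator and a positive radius. The proof consists of a completion of squares and of one power series with nonnegative coefficients. It uses no maximizing sequence, no necessary optimality condition and no eigenbasis. One formula in the preprint version of the theorem has to be corrected: two norms add in squares, not linearly.

**Keywords:** robust design, worst-case compliance, trust-region problem, Neumann series

## 1 Introduction

The robust compliance measures the flexibility of a structure under the least favorable of a family of loads. It has been studied as a design criterion in [4] and [9], and in a more general framework in [1].

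To fix ideas, let $A$ be the elasticity operator of a given shape, acting on a space $V$ of displacements, and let $f$ be the nominal load. This load may be changed into $f+B^*\tau$, where $B$ localizes the perturbation and $\|\tau\|\le m$. The robust compliance is

$$\mathcal J=\sup_{\|\tau\|\le m}\ \max_{u\in V}\ \big[-(Au,u)+2(f+B^*\tau,u)\big].$$

Maximizing first in $\tau$ gives $\mathcal J=\sup_V F$, where

$$F(u)=-(Au,u)+2(f,u)+2m\|Bu\|. \tag{1}$$

The main result of [9], its Theorem 2.7, describes all the maximizers of this nonconcave and nonsmooth energy. The proof given there has six steps:

1. A maximizer is obtained by compactness.
2. It is shown to be a point where $F$ is differentiable.
3. The operator $A^{-1/2}B^*BA^{-1/2}$ is diagonalized.
4. All critical points are listed, by a computation for which the reader is sent to a thesis.
5. Their energies are compared.
6. The smallest multiplier is located.

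The maximization in $\tau$ is a trust-region problem, so the theory of Gay [5] and of Moré and Sorensen [13] offers a second route. Its Hilbert space version [12, Section 2] uses weak compactness, the multiplier rule and a second-order argument in three cases. In finite dimension one may also convexify the problem, as in [10]. To reach the theorem of [9], one must still locate the multiplier, that is, study the so-called secular equation up to the first eigenvalue. This is classically done in an eigenbasis, distinguishing whether or not that eigenvalue is a pole. For a compact operator, Ricceri [15] deduces the range of the secular function, and the counterpart of the case of a single maximizer, from a general theorem on spherical maxima.

We keep only the easy part of this theory, the completion of squares (Section 2.2). All the rest is replaced by one observation (Section 2.3): the secular function is a power series with nonnegative coefficients, and wherever it is finite, the first eigenvalue included, the Neumann series converges to the required displacement. The two cases of the theorem, the uniqueness of the multiplier and the convexity of the dual function are then read off this series (Section 2.4).

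The ingredients have known antecedents. Proposition 2.4 adapts the classical sufficiency argument of [5], [13] (see also [12, Lemma 3]), and a similar identity is used for cubic regularization in [14]. The function $g$ below is that of [9]. The coefficients of our series are the moments studied in [6]. Moments and Taylor expansions serve to approximate secular functions in [7] and [8]. The convergence of successive approximations for a self-adjoint operator of norm one goes back to [11]. Our contribution is to derive the whole alternative from the series, an argument that we have not seen elsewhere.

Appendix A justifies the correction made to the statement. Appendix B shows what remains true without compactness. Neither is used in the proof.

## 2 The direct problem

The shape is fixed, and the data are the following.

◇ $V$ and $H$ are real Hilbert spaces. We write $(\cdot,\cdot)$ both for the duality between $V'$ and $V$ and for the scalar product of $H$, whose norm is $\|\cdot\|$.

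◇ $A:V\to V'$ is linear, bounded, symmetric and coercive, $f\in V'$ and $m>0$.

◇ $B:V\to H$ is linear, bounded and nonzero, with adjoint $B^*:H\to V'$, and $B^*B:V\to V'$ is compact.

This covers the setting of [9], where $V$ is compactly embedded in $H$ and $B$ is bounded on $H$, as well as its extension in [9, Remark 2.2]. If $m=0$ or $B=0$ there is no perturbation, and the only maximizer of $F$ is $A^{-1}f$.

### 2.1 Statement of the result

We endow $V$ with the energy scalar product $\langle u,v\rangle=(Au,v)$ and its norm $|\cdot|$, and we set

$$K=A^{-1}B^*B,\qquad u_0=A^{-1}f.$$

Then

$$\langle Ku,v\rangle=(Bu,Bv),\qquad \langle u_0,v\rangle=(f,v). \tag{2}$$

Thus $K$ is a nonzero, compact, self-adjoint and nonnegative operator on $V$. Its operator norm is denoted by $\|K\|$.

Two textbook facts about such operators [3, Chapter 6] give a meaning to the statement: $\|K\|$ is an eigenvalue of $K$, and the range of $I-\rho K$ is the orthogonal complement of its kernel. They are used only for the next definition.

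**Definition 2.1**

◇ *Let $E_\rho=\operatorname{Ker}(A-\rho B^*B)=\operatorname{Ker}(I-\rho K)$. The smallest $\rho$ such that $E_\rho\neq\{0\}$ is $\lambda_1=1/\|K\|$.*

◇ *We write $f\perp E_\rho$ if $(f,v)=0$ for all $v\in E_\rho$, which is automatic for $\rho<\lambda_1$. In that case $u_\rho$ is the unique solution of*

$$u_\rho-\rho Ku_\rho=u_0,\qquad \langle u_\rho,v\rangle=0\quad\forall v\in E_\rho, \tag{3}$$

*that is, of $Au_\rho=f+\rho B^*Bu_\rho$ with $Au_\rho\perp E_\rho$.*

◇ *For $\rho>0$ such that $f\perp E_\rho$, let $g(\rho)=(f,u_\rho)+m^2/\rho$.*

**Theorem 2.2 (Robust compliance)** *Under the above assumptions, let $F$ be given by (1).*

(a) *If $f\perp E_{\lambda_1}$ and $\lambda_1\|Bu_{\lambda_1}\|\le m$, the maximizers of $F$ over $V$ form the nonempty set*

$$\big\{u_{\lambda_1}+v\ \text{ s.t. }\ v\in E_{\lambda_1}\text{ and }\lambda_1^2\big(\|Bv\|^2+\|Bu_{\lambda_1}\|^2\big)=m^2\big\}, \tag{4}$$

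*and $\mathcal J=g(\lambda_1)$.*

(b) *Otherwise, exactly one $s\in\,]0,\lambda_1[$ satisfies $s\|Bu_s\|=m$. The function $g$ is strictly convex on $]0,\lambda_1[$, and $s$ is its only critical point there. The only maximizer of $F$ is $u_s$, and $\mathcal J=g(s)$.*

**Remark 2.3** In the preprint version of [9], the condition in (4) reads $\lambda_1(\|Bv\|+\|Bu_{\lambda_1}\|)=m$. It stands for $\lambda_1\|Bv+Bu_{\lambda_1}\|=m$, but the squares in Pythagoras' theorem were dropped in [9, Lemma 2.11]. Appendix A shows that they are needed.

### 2.2 The gap is a sum of two squares

We first bound $F$ from above and identify the case of equality.

**Proposition 2.4** *Let $0<\rho\le\lambda_1$ and $f\perp E_\rho$. For every $u\in V$ we have $F(u)\le g(\rho)$, with equality if and only if*

$$u-u_\rho\in E_\rho\quad\text{and}\quad \rho\|Bu\|=m. \tag{5}$$

**Proof** Let $L=I-\rho K$ and $v=u-u_\rho$. Since $Lu_\rho=u_0$, the relations (2) give

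$$\langle Lv,v\rangle=(Au,u)-\rho\|Bu\|^2-2(f,u)+(f,u_\rho).$$

Adding $\rho\|Bu\|^2-2m\|Bu\|+m^2/\rho$ to both sides yields

$$g(\rho)-F(u)=\langle Lv,v\rangle+\frac1\rho\big(\rho\|Bu\|-m\big)^2. \tag{6}$$

The self-adjoint operator $L$ is nonnegative because $\rho\|K\|\le1$. By the Cauchy–Schwarz inequality for the form $\langle L\cdot,\cdot\rangle$, the term $\langle Lv,v\rangle$ vanishes exactly when $Lv=0$. □

### 2.3 Summing the Neumann series

It remains to find a value of $\rho$ for which (5) can be satisfied. Let $c_n=\langle K^nu_0,u_0\rangle$. Since $K$ is self-adjoint,

$$\langle K^iu_0,K^ju_0\rangle=c_{i+j}.$$

In particular $c_{2k}=|K^ku_0|^2$ and $c_{2k+1}=\|BK^ku_0\|^2$, so all the $c_n$ are nonnegative. For $0\le\rho\le\lambda_1$ we can therefore define

$$\varphi(\rho)=\sum_{n\ge1}n\,c_n\,\rho^{n+1}\in[0,+\infty].$$

This sum is finite for $\rho<\lambda_1$, because $c_n\le c_0\lambda_1^{-n}$.

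**Proposition 2.5** *Let $0<\rho\le\lambda_1$ be such that $\varphi(\rho)<\infty$. Then $f\perp E_\rho$ and*

$$u_\rho=\sum_{n\ge0}\rho^nK^nu_0,\qquad (f,u_\rho)=\sum_{n\ge0}c_n\rho^n,\qquad \rho^2\|Bu_\rho\|^2=\varphi(\rho). \tag{7}$$

**Proof** At most $n$ pairs of positive integers have sum $n$. Hence, for $1\le p\le q$,

$$\Big|\sum_{n=p}^q\rho^nK^nu_0\Big|^2=\sum_{i,j=p}^qc_{i+j}\,\rho^{i+j}\le\sum_{n\ge2p}n\,c_n\,\rho^n.$$

The right-hand side is a tail of the convergent series $\varphi(\rho)/\rho$. So $\sum_{n\ge0}\rho^nK^nu_0$ converges in $V$, and its sum $w$ satisfies $w-\rho Kw=u_0$.

Let $v\in E_\rho$. All the terms of the series have the same scalar product with $v$:

$$\langle\rho^nK^nu_0,v\rangle=\langle u_0,\rho^nK^nv\rangle=(f,v).$$

These terms tend to zero, so $(f,v)=0$, and by summation $\langle w,v\rangle=0$. Thus $f\perp E_\rho$ and $w=u_\rho$.

Finally, (2) gives $(f,w)=\langle u_0,w\rangle=\sum_{n\ge0}c_n\rho^n$ and

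$$\rho^2\|Bw\|^2=\rho^2\langle Kw,w\rangle=\sum_{i,j\ge0}c_{i+j+1}\,\rho^{i+j+2}=\varphi(\rho),$$

where we have grouped the $n$ nonnegative terms for which $i+j+1=n$. □

### 2.4 Finding the maximizers

**Proof of Theorem 2.2** (a) For $v\in E_{\lambda_1}$ we have $\lambda_1Kv=v$, so (2) and (3) give

$$\lambda_1(Bv,Bu_{\lambda_1})=\langle v,u_{\lambda_1}\rangle=0,\qquad \lambda_1\|Bv\|^2=|v|^2.$$

By the first relation, (4) is the set of solutions of (5) for $\rho=\lambda_1$. By the second, $\|Bv\|$ takes every nonnegative value on $E_{\lambda_1}\ne\{0\}$. Since $\lambda_1\|Bu_{\lambda_1}\|\le m$, the set (4) is nonempty, and Proposition 2.4 gives the result.

(b) We have $\varphi(\lambda_1)>m^2$, for otherwise Proposition 2.5 with $\rho=\lambda_1$ would put us in case (a). Thus $\varphi$ is a nonzero power series with nonnegative coefficients and $\varphi(0)=0$. It is continuous and strictly increasing on $[0,\lambda_1[$, and it tends to $\varphi(\lambda_1)$ at $\lambda_1$ by monotone convergence.

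So exactly one $s\in\,]0,\lambda_1[$ satisfies $\varphi(s)=m^2$, which by (7) means $s\|Bu_s\|=m$. Since $E_s=\{0\}$, Proposition 2.4 shows that $u_s$ is the only maximizer and that $\mathcal J=g(s)$.

On $]0,\lambda_1[$, (7) also gives

$$g(\rho)=\frac{m^2}{\rho}+\sum_{n\ge0}c_n\rho^n,\qquad\text{hence}\qquad \rho^2g'(\rho)=\varphi(\rho)-m^2.$$

The first formula shows that $g$ is strictly convex, and the second that $s$ is its only critical point. □

**Remark 2.6** Let $\rho^*=\lambda_1$ in case (a) and $\rho^*=s$ in case (b). Every maximizer $u$ satisfies $\rho^*\|Bu\|=m$. For such a $u$ and $\|\tau\|\le m$, the inequality $(\tau,Bu)\le m\|Bu\|$ is an equality exactly when $\tau=\rho^*Bu$. Worst perturbations therefore exist: they are the loads $\rho^*B^*Bu$, where $u$ is a maximizer of $F$.

## 3 Conclusion

The robust compliance theorem follows from the identity (6) and from the nonnegativity of the numbers $c_n$. The maximizers are constructed directly, so that their existence needs no separate proof and the other critical points of $F$ never appear. Nor is there any discussion of a pole at $\lambda_1$: the convergence of the series forces both the orthogonality of the load and the normalization of $u_{\lambda_1}$. We have not revisited the shape derivative or the level set algorithm of [9].

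## 4 Appendices

### A: The squares in (4) cannot be dropped

Take $V=H=\mathbb R^2$, $m=5$ and

$$A=\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad B=\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad f=\begin{bmatrix}0\\3\end{bmatrix}.$$

Then $\lambda_1=1$, $E_{\lambda_1}=\mathbb R\times\{0\}$ and $u_{\lambda_1}=(0,3)$, so we are in case (a). Formula (4) gives the points $(\pm4,3)$, where $F=34=g(1)$. The formula without squares gives $(\pm2,3)$, where $F=10\sqrt{13}-4<34$.

For the same reason, in case (a) the radius $r$ in Proposition 3.1 and equation (29) of [9] should be $\big(m^2/\lambda_1^2-\|Bu_{\lambda_1}\|^2\big)^{1/2}$.

### B: The role of compactness

Suppose that $B$ is only bounded and nonzero. Define $\lambda_1=1/\|K\|$, and replace the condition "$f\perp E_\rho$" everywhere by "(3) has a solution". Such a solution is always unique.

**Proposition 4.1** *With these conventions Theorem 2.2 remains true, except that the set (4) may be empty. The supremum of $F$ fails to be attained exactly when we are in case (a) with $E_{\lambda_1}=\{0\}$ and $\lambda_1\|Bu_{\lambda_1}\|<m$.*

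**Proof** Propositions 2.4 and 2.5 and case (b) keep their proofs, since the series itself provides the solution of (3). So does case (a) if $E_{\lambda_1}\neq\{0\}$, or if $\lambda_1\|Bu_{\lambda_1}\|=m$ (take $v=0$).

In the remaining case (4) is empty, so $F<g(\lambda_1)$ everywhere. It suffices to show that $\sup F=g(\lambda_1)$. Choose $v_k$ such that $|v_k|=1$ and $0<\|Bv_k\|^2=\langle Kv_k,v_k\rangle\to\|K\|$. By the intermediate value theorem there is $t_k\ge0$ with $\lambda_1\|B(u_{\lambda_1}+t_kv_k)\|=m$. The sequence $t_k$ is bounded, since $t_k\|Bv_k\|\le2m/\lambda_1$. Then (6) gives

$$g(\lambda_1)-F(u_{\lambda_1}+t_kv_k)=t_k^2\big(1-\lambda_1\langle Kv_k,v_k\rangle\big)\longrightarrow0.\qquad\square$$
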